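# A Short Convergence Proof for Simultaneous Subgradient Projections with Component-Wise Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Segal and Censor proved that their simultaneous algorithm with seminorm-induced oblique projections converges to a solution of a consistent finite system of convex inequalities in $R^n$, provided that the nonzero weights are bounded away from zero and the relaxation parameters lie in $[\theta,1]$ for some $\theta>0$. We give a short, self-contained proof. It uses the subgradient inequality at two points: a solution, and the reflection of the projected point through the current iterate. The second choice removes the usual need to bound the subgradients. Under the same assumptions on the system and the weights, the proof covers all relaxation parameters $\lambda_k\in[0,2]$ with $\sum_k\lambda_k(2-\lambda_k)=\infty$.

## 1 Introduction

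Given convex functions $f_1,\dots,f_m:R^n\to R$, the *convex feasibility problem* (CFP) asks for a point of

$$Q:=\bigcap_{i=1}^m Q_i,\qquad Q_i:=\{x\in R^n\mid f_i(x)\le 0\}. \tag{1}$$

A simultaneous subgradient projection method linearizes the violated inequalities at the current iterate, projects onto the resulting half-spaces, and averages. In the algorithm of Segal and Censor [13], each coordinate is averaged with its own weights, which follow the sparsity pattern of the subgradients and may change at every step. Their main result [13, Theorem 15] says that the iterates converge to a point of $Q$ if $Q\neq\emptyset$, the nonzero weights are bounded away from zero, and the relaxation parameters satisfy $0<\theta\le\lambda_k\le1$.

Our purpose is to prove this theorem more simply. The proof in [13] first treats $\lambda_k=1$. It obtains Fejér monotonicity through three lemmas on seminorms and projections, and then invokes two results from [1]: a convergence criterion for Fejér-monotone sequences, and the boundedness of subdifferentials on bounded sets. Underrelaxation is reduced to that case by adjoining an artificial constraint.

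The proof below consists of two substitutions in the subgradient inequality (Lemma 3), followed by one distance estimate and one passage to the limit (Theorem 5). All relaxation parameters are treated at once, and overrelaxation is included at no cost. The only theorem about convex functions used in the proof is that a finite convex function on $R^n$ is continuous [12, Corollary 10.1.1].

The main shortcut is the following. If $x-u$ is the subgradient projection of $x$ for a function $f$, then, whatever the weights,

$$2f(x)\le f(x+u).$$

When $x\to x^*$ and $u\to0$, this becomes $2f(x^*)\le f(x^*)$, which says that $x^*$ is feasible.

### 1.1 Component-wise weighting: Earlier work and sources of the argument

Component-wise weights and generalized oblique projections were introduced for linear equations by Censor, Gordon and Gordon [7]. Censor and Elfving treated linear inequalities in [5] and directionally affine convex sets in [6]. More recently, Cegielski and Censor [4, Theorem 27] studied fixed component-wise weights for operators that are cutters in each coordinate separately. That hypothesis can fail here: projection onto $\{x\mid x_1+x_2\le0\}$ sends $(2,0)$ to $(1,-1)$, which moves the second coordinate away from that of the solution $(0,0)$. We know of no published proof of the Segal–Censor theorem other than the original one.

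Our distance estimate follows a standard pattern, which goes back to Polyak [11] for a single function. For scalar weights see, e.g., Combettes [9] and Censor, Reem and Zaknoon [8, Proposition 3.8]. Applying the Cauchy–Schwarz inequality to exploit sparsity is familiar from the linear case; see [5] and Byrne [3]. The series condition on $\lambda_k$ comes from the theory of Mann iterations (Groetsch [10]), and the last two sentences of our proof are the usual argument for Fejér-monotone sequences [1].

We depart from the usual route in showing that the cluster point is feasible. This step is normally based on a bound for the subgradients, as in [13] and, even for one function without weights, in Bauschke, Wang, Wang and Xu [2, Lemma 5.1]. The inequality $2f(x)\le f(x+u)$ replaces both that bound and the estimates that use it. We have not seen it used for this purpose.

## 2 Two inequalities for subgradient generalized oblique projections

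Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. For a convex function $f:R^n\to R$, the notation $t\in\partial f(x)$ means that

$$f(x)+\langle t,y-x\rangle\le f(y)\quad\text{for all }y\in R^n. \tag{2}$$

We recall two notions from [13].

**Definition 1** *Let $G=\operatorname{diag}(g_1,\dots,g_n)$ with all $g_j\ge0$. Its generalized inverse $G^\dagger$ is obtained by inverting the nonzero entries. We call $G$ sparsity pattern oriented (SPO) with respect to $t\in R^n$ if $g_j$ and $t_j$ vanish for the same indices $j$.*

**Definition 2** *Let $f:R^n\to R$ be convex with $F:=\{y\mid f(y)\le0\}\neq\emptyset$, and let $t\in\partial f(x)$. Let $G$ be a nonnegative diagonal matrix, assumed to be SPO with respect to $t$ if $f(x)>0$. The subgradient generalized oblique projection of $x$ is $\Omega_F^G(x):=x-u$, where*

$$u:=\begin{cases}\dfrac{f(x)}{\langle t,G^\dagger t\rangle}\,G^\dagger t, & \text{if } f(x)>0,\\[2mm] 0, & \text{if } f(x)\le0.\end{cases} \tag{3}$$

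This is formula (16) of [13]. If $f(x)>0$, then $x$ does not minimize $f$, so $t\ne0$ and the denominator is positive. In both cases $u_j=0$ whenever $g_j=0$.

**Lemma 3** *In the setting of Definition 2,*

$$\langle Gu,u\rangle\le\langle Gu,x-z\rangle\quad\text{for all }z\in F, \tag{4}$$

*and*

$$2f(x)\le f(x+u). \tag{5}$$

**Proof.** If $f(x)\le0$, then $u=0$ and both claims hold. Otherwise, (3) shows that $\langle t,u\rangle=f(x)$ and that $Gu$ is a positive multiple of $GG^\dagger t=t$. Taking $y=z$ in (2) gives $\langle t,u\rangle\le\langle t,x-z\rangle$, hence (4). Taking $y=x+u$ gives (5). ■

## 3 The algorithm

In this notation, Algorithm 8 of [13] reads as follows.

**Algorithm 4**

**Initialization:** Pick any $x^0\in R^n$.

**Iterative step:** For $i=1,\dots,m$, choose a subgradient $t^{i,k}\in\partial f_i(x^k)$ and a weight matrix $G_i^k=\operatorname{diag}(g_{i1}^k,\dots,g_{in}^k)$, subject to Condition (C2) below. Compute $u^{i,k}:=x^k-\Omega_{Q_i}^{G_i^k}(x^k)$ from (3). With a relaxation parameter $\lambda_k$, set

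$$x^{k+1}=x^k-\lambda_kd^k,\qquad d^k:=\sum_{i=1}^mG_i^ku^{i,k}. \tag{6}$$

## 4 Convergence analysis

We number the assumptions as in [13].

**(C1)** The functions $f_1,\dots,f_m:R^n\to R$ are convex.

**(C2)** The weights are nonnegative, $\sum_{i=1}^m g_{ij}^k\le1$ for all $j$ and $k$, and $G_i^k$ is SPO with respect to $t^{i,k}$ whenever $f_i(x^k)>0$.

**(C3)** The set $Q$ is nonempty.

**(C4)** For some $\varepsilon>0$, every nonzero weight $g_{ij}^k$ is at least $\varepsilon$.

Condition (C2) is slightly weaker than its counterpart in [13], which requires $\sum_i g_{ij}^k=1$ and the SPO property for every $i$. The other three conditions are the same.

**Theorem 5** *Assume (C1)–(C4), and let $\lambda_k\in[0,2]$ satisfy $\sum_{k=0}^\infty\lambda_k(2-\lambda_k)=\infty$. Then every sequence $\{x^k\}_{k=0}^\infty$ produced by Algorithm 4 converges to a point of $Q$.*

If $0<\theta\le\lambda_k\le1$, then $\lambda_k(2-\lambda_k)\ge\theta$. Thus Theorem 5 contains Theorems 14 and 15 of [13].

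**Proof.** Put

$$\sigma_k:=\sum_{i=1}^m\langle G_i^ku^{i,k},u^{i,k}\rangle=\sum_{i,j}g_{ij}^k\,(u_j^{i,k})^2 .$$

By the Cauchy–Schwarz inequality and (C2), for each $j$,

$$(d_j^k)^2=\Big(\sum_i g_{ij}^k\,u_j^{i,k}\Big)^2\le\sum_i g_{ij}^k\,(u_j^{i,k})^2 .$$

Summing this over $j$, and summing (4) over $i$, we get $\|d^k\|^2\le\sigma_k\le\langle d^k,x^k-z\rangle$ for every $z\in Q$. Therefore

$$\begin{aligned}\|x^{k+1}-z\|^2&=\|x^k-z\|^2-2\lambda_k\langle d^k,x^k-z\rangle+\lambda_k^2\|d^k\|^2\\ &\le\|x^k-z\|^2-\lambda_k(2-\lambda_k)\,\sigma_k .\end{aligned} \tag{7}$$

Since $Q\ne\emptyset$, it follows that $\{x^k\}$ is bounded and that $\sum_k\lambda_k(2-\lambda_k)\sigma_k<\infty$, which forces $\liminf_k\sigma_k=0$. Choose a subsequence along which $\sigma_k\to0$ and $x^k$ converges, say to $x^*$.

Because $u_j^{i,k}=0$ whenever $g_{ij}^k=0$, Condition (C4) gives $\varepsilon\|u^{i,k}\|^2\le\sigma_k$. Hence $u^{i,k}\to0$ along the subsequence, for every $i$. By (5),

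$$2f_i(x^k)\le f_i(x^k+u^{i,k}),$$

and continuity yields $2f_i(x^*)\le f_i(x^*)$, that is, $f_i(x^*)\le0$. So $x^*\in Q$.

Taking $z=x^*$ in (7) shows that $\|x^k-x^*\|$ is nonincreasing. It tends to zero along a subsequence, and so $x^k\to x^*$. ■

We close with the sparsity-based weights suggested at the end of [13]. Let $s_j^k$ be the number of indices $i$ with $f_i(x^k)>0$ and $t_j^{i,k}\ne0$, and set

$$g_{ij}^k:=\begin{cases}1/s_j^k,&\text{if } f_i(x^k)>0\text{ and }t_j^{i,k}\neq0,\\ 0,&\text{otherwise.}\end{cases} \tag{8}$$

The weights of satisfied constraints do not affect (6), so we have set them to zero. Each sum $\sum_i g_{ij}^k$ is $0$ or $1$, so (C2) holds even when some coordinate appears in no subgradient of a violated constraint. Condition (C4) holds with $\varepsilon=1/m$. With these weights, Theorem 5 therefore applies to every consistent problem (1).

## References

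[1] H.H. Bauschke and J.M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Review* **38** (1996), 367–426.

[2] H.H. Bauschke, C. Wang, X. Wang and J. Xu, On subgradient projectors, arXiv:1403.7135 (2014).

[3] C. Byrne, Bounds on the largest singular value of a matrix and the convergence of simultaneous and block-iterative algorithms for sparse linear systems, *International Transactions in Operational Research* **16** (2009), 465–479.

[4] A. Cegielski and Y. Censor, On componental operators in Hilbert space, arXiv:2111.02830 (2021).

[5] Y. Censor and T. Elfving, Block-iterative algorithms with diagonally scaled oblique projections for the linear feasibility problem, *SIAM Journal on Matrix Analysis and Applications* **24** (2002), 40–58.

[6] Y. Censor and T. Elfving, Iterative algorithms with seminorm-induced oblique projections, *Abstract and Applied Analysis* **2003**, no. 7, 387–406.

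[7] Y. Censor, D. Gordon and R. Gordon, Component averaging: An efficient iterative parallel algorithm for large and sparse unstructured problems, *Parallel Computing* **27** (2001), 777–808.

[8] Y. Censor, D. Reem and M. Zaknoon, New results related to cutters and to an extrapolated block-iterative method for finding a common fixed point of a collection of them, arXiv:2410.20448 (2024, revised 2025).

[9] P.L. Combettes, Convex set theoretic image recovery by extrapolated iterations of parallel subgradient projections, *IEEE Transactions on Image Processing* **6** (1997), 493–506.

[10] C.W. Groetsch, A note on segmenting Mann iterates, *Journal of Mathematical Analysis and Applications* **40** (1972), 369–372.

[11] B.T. Polyak, Minimization of unsmooth functionals, *USSR Computational Mathematics and Mathematical Physics* **9** (1969), 14–29.

[12] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, USA, 1970.

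[13] A. Segal and Y. Censor, Seminorm-induced oblique projections for sparse nonlinear convex feasibility problems, in: Y. Censor, M. Jiang and G. Wang (Editors), *Biomedical Mathematics: Promising Directions in Imaging, Therapy Planning and Inverse Problems*, Medical Physics Publishing, Madison, WI, USA. Numbering follows the version of March 10, 2009.
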